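\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\pt}{\tilde{p}}
\newcommand{\ot}{\tilde{o}}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\Dec}{\mathsf{Dec}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\poly}{poly}

\title{From One-Way Functions to Dream Predictors and Back}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard multi-group fair predictors are more complex than the tests they pass. A \emph{dream predictor} would have fixed polynomial size and pass every polynomial-size test with vanishing error. We prove that all efficiently samplable prediction problems have dream predictors if and only if one-way functions do not exist. The proof uses calibration to turn an arbitrary one-way function into a \emph{moderately hard} encoding: one that is cheap to generate, hidden from circuits of a prescribed size, and readable by slightly larger circuits. We also determine the overhead needed against a fixed class of tests, for $\ell$ outcomes and error $\varepsilon$. Leakage simulation takes $\Theta(\ell/\varepsilon^2)$ oracle calls, with no restriction on the queries, and multicalibration against circuits of large size $s$ takes size $\Theta(s\log(\ell)/\varepsilon^2)$.
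\end{abstract}

\section{Introduction}

\emph{Multicalibration} \cite{HKRR18} and \emph{outcome indistinguishability} \cite{DKRRY21} offer a substitute for individual probabilities that may be impossible to compute. They ask only for a predictor that no test in a given class can refute. The usual constructions combine many tests from the class, so the predictor ends up larger than any test it is guaranteed to pass. An auditor with slightly more computing power than the predictor may still refute it.

Pseudorandom generators have no such weakness: one efficient generator fools all efficient tests. Dwork, Lee, Lin, and Tankala \cite{DLLT23} use the term \emph{dream predictor} for the analogous object in algorithmic fairness. They identify multiaccuracy with the cryptographic problem of \emph{leakage simulation} \cite{JP14}, and they use a lower bound of Chen, Chung, and Liao \cite{CCL18} to rule out dream predictors that treat the tests as black boxes and query them only on the individual at hand. In this work, we determine when dream predictors exist without either restriction.

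\paragraph{Efficient Natures.}
Call the joint distribution of an individual and an outcome a \emph{nature}. The lower bounds of \cite{TTV09,CCL18} choose a nature that is more complex than the predictor. They leave open the most interesting case, in which nature is an efficient random process and the predictor may be larger than that process by any polynomial. The process can have hidden variables, so the true probabilities may still be hard to compute.

Such hardness is not by itself an obstacle. If the outcome is a cryptographic hardcore bit, then the constant $1/2$ is a dream predictor. Moreover, Haitner, Nissim, Omri, Shaltiel, and Silbak \cite{HNOSS20} showed that every efficient nature has an efficient predictor that fools all efficient tests, subject to two caveats. The error is an arbitrarily small \emph{constant}, and the guarantee holds for \emph{infinitely many} input lengths. They left open whether the caveats can be removed. The \emph{supersimulators} of Dwork and Tankala \cite{DT25} also fool larger tests, and they too have polynomial size only for constant error.

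\paragraph{From Pseudorandomness to Fairness.}
Our main result, Theorem~\ref{thm:main}, is the following equivalence.
\begin{center}
\emph{Every efficient nature has a dream predictor if and only if one-way functions do not exist.}
\end{center}
Without one-way functions, the true probabilities themselves can be approximated efficiently \cite{IL89}. So, as a guarantee for all efficient natures, indistinguishability against all efficient tests is no easier to obtain than statistical accuracy. The same proof answers the question of \cite{HNOSS20} in their uniform model: if one-way functions exist, then neither caveat can be removed (Theorem~\ref{thm:uniform}). It also shows that the size of supersimulators cannot be substantially improved for efficient natures (Corollary~\ref{cor:super}).

\paragraph{From Fairness Back to Pseudorandomness.}
To defeat every efficient predictor, a single efficient nature must pose problems at every polynomial level of difficulty. We construct such problems from any one-way function (Theorem~\ref{thm:encoding}). There is a constant $c$ such that, for every $k$, a bit can be encoded in size $n^c$ so that it is hidden from circuits of size $n^k$ and recovered by a circuit of size $O(n^{k+c})$.

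This is a form of \emph{moderate hardness}, in the sense of Dwork and Naor \cite{DN92}. The constructions of moderately hard problems that we know rely on stronger or more specific assumptions, such as exponentially secure one-way functions \cite{BGI08}, succinct randomized encodings \cite{BGJPVW16}, or fine-grained conjectures \cite{BRSV18}.\footnote{Those works obtain properties that we do not claim, such as hardness for parallel algorithms or for many instances at once. In a related spirit, Halpern, Pass, and Reichman \cite{HPR19} use one-way functions to build games in which a computational arms race prevents an equilibrium.} Shortening the key of a general one-way function does not suffice, because its guaranteed security may be far below the cost of exhaustive search. We instead release a secret one bit at a time and locate a point where one more bit helps the best circuit of a given size. A calibrated predictor then lets us turn this small gain into a sharp threshold. The location of the threshold is not explicit: it is $O(\log n)$ bits of public advice.

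\paragraph{The Overhead for a Fixed Class of Tests.}
We also close the remaining gaps in the bounds used by \cite{DLLT23}. For $\ell$ outcomes, the best leakage simulators make $O(\ell\log(\ell)/\varepsilon^2)$ calls to the tests \cite{VZ13,CCL18}, and the lower bound $\Omega(\ell/\varepsilon^2)$ of \cite{CCL18} restricts the queries. We give a simulator that makes $O(\ell/\varepsilon^2)$ calls, and we prove the black-box lower bound for arbitrary queries. For multiaccuracy and multicalibration with respect to Boolean subpopulations, the dependence on $\ell$ is only logarithmic. Here we prove a tight bound on actual circuit size, with no assumptions.

\paragraph{Organization}
Section~\ref{sec:framework} gives the setup. Section~\ref{sec:dream} derives the characterization of dream predictors from moderately hard encodings. Section~\ref{sec:moderate} constructs these encodings and treats uniform algorithms. Section~\ref{sec:leakage} concerns leakage simulation, and Section~\ref{sec:circuits} concerns the circuit size of multicalibrated predictors.

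\paragraph{General Notation}
We write $X\approx_\varepsilon Y$ when the statistical distance between $X$ and $Y$ is at most $\varepsilon$, and we set $\sgn(0)=1$. Circuits have gates of fan-in two, and their size is the number of gates. Constants and random bits are free.

\section{The Prediction Framework}
\label{sec:framework}

\paragraph{Individuals and Outcomes}
A \emph{nature} is a pair $(i,o^*_i)$ of jointly distributed random variables. The individual $i$ belongs to a finite set $\cX$ of strings, and the outcome $o^*_i$ belongs to $\cO=\{0,\dots,\ell-1\}$. The nature is \emph{binary} if $\ell=2$. In asymptotic statements, all objects are sequences indexed by $n$, and a nature is \emph{samplable} if randomized circuits of size $\poly(n)$ generate the pair $(i,o^*_i)$.

\paragraph{Predictors and Their Size}
A \emph{predictor} $\pt$ assigns a distribution $\pt_i$ on $\cO$ to each individual, and $\ot_i\sim\pt_i$ is the \emph{modeled outcome}. As in leakage simulation, the \emph{size} of $\pt$ is that of the smallest randomized circuit that maps $i$ to $\ot_i$. A circuit that outputs the probabilities gives such a sampler with little overhead, so our lower bounds also apply to explicit predictions.

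\paragraph{Distinguishers and Subpopulations}
The \emph{advantage} of a distinguisher $A:\cX\times\cO\to\{0,1\}$ is
\[\Delta_A(\pt)=\big|\E[A(i,o^*_i)]-\E[A(i,\ot_i)]\big|.\]
For a collection $\cC\subseteq\{0,1\}^\cX$ of subpopulations, we use the definitions of \cite{DLLT23}. The predictor is \emph{$(\cC,\varepsilon)$-multiaccurate} if $(c_i,\ot_i)\approx_\varepsilon(c_i,o^*_i)$ for every $c\in\cC$. It is \emph{$(\cC,\varepsilon)$-multicalibrated} if this remains true with $\pt_i$ appended to both sides. For binary outcomes, a distinguisher with advantage $\varepsilon$ gives a multiaccuracy violation of at least $\varepsilon/2$ on one of the subpopulations $\{A(i,1)>A(i,0)\}$ and $\{A(i,1)<A(i,0)\}$. Our negative results for binary natures therefore apply to both fairness notions.

\paragraph{One-Way Functions}
Except in Section~\ref{sec:uniform}, a \emph{one-way function} is a sequence of functions $f=f_m$ on $\{0,1\}^m$, computed by polynomial-size circuits, that every polynomial-size circuit family inverts with negligible probability. Its \emph{security} $T(m)$ is the largest integer $T\le2^m$ such that all circuits of size $T$ invert $f_m$ with probability at most $1/T$. Applying the definition to the best inverters of size $m^k$, for each $k$, shows that $T(m)=m^{\omega(1)}$. We use two classical results.

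\begin{theorem}[\cite{GL89}]
\label{thm:gl}
Given $\alpha>0$ and oracle access to $g:\F_2^m\to\{\pm1\}$, one can compute a random list in time $\poly(m/\alpha)$ such that each $x$ with $\E_r[g(r)(-1)^{\langle x,r\rangle}]\ge\alpha$ is listed with probability at least $1-\alpha$.
\end{theorem}

\begin{theorem}[\cite{IL89}]
\label{thm:il}
Suppose one-way functions do not exist. For every polynomial-size circuit family $g_n$ with uniformly random input $R$, there are polynomial-size randomized circuits $I_n$ such that $(R,g_n(R))\approx_{1/n}(I_n(g_n(R)),g_n(R))$ for infinitely many $n$.\footnote{The theorem is usually stated for uniform algorithms. Its reduction is black-box and applies equally to circuits.}
\end{theorem}

\paragraph{Additive Updates}
Let $(z,\sigma)$ be jointly distributed with $\sigma\in\{\pm1\}$. A function $h(z)\in[-1,1]$ defines a \emph{modeled sign} $\tilde\sigma$ whose conditional mean given $z$ is $h(z)$. The \emph{correlation} of a test $\varphi(z)\in\{-1,0,1\}$ is $\E[\varphi\cdot(\sigma-h)]$. For a Boolean function $A(z,\sigma)$, the test $\varphi_A(z)=A(z,1)-A(z,-1)$ satisfies
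\begin{equation}
\label{eq:corr}
\E[A(z,\sigma)]-\E[A(z,\tilde\sigma)]=\tfrac12\,\E[\varphi_A\cdot(\sigma-h)].
\end{equation}
An \emph{$\eta$-update} takes a test $\varphi$ of correlation at least $\eta$ and replaces $h$ by the projection of $h+\eta\varphi$ onto $[-1,1]$. We always take $\eta$ to be a power of two. The following potential argument is standard \cite{TTV09,HKRR18}.

\begin{lemma}
\label{lem:update}
An $\eta$-update decreases $\E[(\sigma-h)^2]$ by at least $\eta^2$. Hence at most $\eta^{-2}$ updates can be made starting from $h=0$.
\end{lemma}

\begin{proof}
Before projection, the decrease is $2\eta\E[\varphi\cdot(\sigma-h)]-\eta^2\E[\varphi^2]\ge\eta^2$. Projection can only move a value closer to $\sigma$. The potential starts at $1$ and is nonnegative.
\end{proof}

We also use the fact that, for odd $K$ and independent uniform signs $b_1,\dots,b_K$,
\begin{equation}
\label{eq:maj}
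\E[b_1\cdot\mathrm{Maj}(b_1,\dots,b_K)]=2^{1-K}\binom{K-1}{(K-1)/2}\ge\frac1{\sqrt{2K}}.
\end{equation}

\section{Dream Predictors and One-Way Functions}
\label{sec:dream}

We deliberately ask little of a dream predictor. Its error may vanish arbitrarily slowly, and only along a subsequence.

\begin{definition}
A polynomial-size predictor $\pt$ is a \emph{dream predictor} for a nature if there is an infinite set $I\subseteq\mathbb N$ such that $\Delta_A(\pt)\to0$ along $I$ for every polynomial-size distinguisher $A$.
\end{definition}

\begin{theorem}[Dream Predictors]
\label{thm:main}
The following are equivalent.
\begin{itemize}
\item[(a)] One-way functions exist.
\item[(b)] There is a samplable binary nature and a constant $c$ such that, for every integer $k\ge1$ and all large $n$, every predictor of size $n^k$ is distinguished with advantage at least $2^{-k}/3$ by a circuit of size $O(n^{k+c})$.
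\item[(c)] Some samplable binary nature has no dream predictor.
\item[(d)] Some samplable binary nature has no polynomial-size predictor that satisfies $(i,\ot_i)\approx_{1/n}(i,o^*_i)$ for infinitely many $n$.
\end{itemize}
\end{theorem}

The main ingredient is the following theorem, which we prove in Section~\ref{sec:moderate}.

\begin{theorem}[Moderately Hard Encodings]
\label{thm:encoding}
For every one-way function, with security $T$, there is a constant $c$ such that the following holds for all large $m$. Let $S\ge1$ and $0<\gamma\le1/2$ satisfy $S(m/\gamma)^c\le T(m)$. Then there is a randomized circuit $\Enc$ of size at most $m^c$ such that, for a uniform bit $b$:
\begin{itemize}
\item[(a)] Every circuit of size $S$ guesses $b$ from $\Enc(b)$ with probability less than $1/2+\gamma$.
\item[(b)] Some circuit $\Dec$ of size $S(m/\gamma)^c$ recovers $b$ from $\Enc(b)$ with probability at least $1-T(m)^{-1/4}$.
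\end{itemize}
The circuit $\Enc$ depends on $S$ and $\gamma$ only through $O(\log m)$ bits.
\end{theorem}

The size of the encoder does not grow with $S$. In particular, the circuits in part (a) can run the encoder themselves.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{(a) $\implies$ (b).} Let $K(n)$ be the largest $k\le n$ with $n^k(10n)^c\le T(n)$, so that $K(n)\to\infty$. For $1\le k\le K(n)$, take $\Enc_k$ and $\Dec_k$ from Theorem~\ref{thm:encoding} with $m=n$, $S=n^k$, and $\gamma=1/10$. Nature draws a uniform bit $o^*_i$ and an independent \emph{level} $k$. Each level $k<K(n)$ has probability $2^{-k}$, and level $K(n)$ has the remaining mass. The individual is $i=(k,\Enc_k(o^*_i))$, padded to a fixed length. This nature is samplable, since it uses at most $n$ encoders of size $n^c$.

Fix $k$, let $n$ be large, and consider a predictor of size $n^k$. Conditioned on level $k$, it satisfies $\ot_i=o^*_i$ with probability less than $0.6$. Let $A$ accept $(i,o)$ if the level of $i$ is $k$ and $\Dec_k$ outputs $o$. Then $A$ accepts real outcomes with probability $2^{-k}(1-o(1))$ and modeled outcomes with probability at most $2^{-k}(0.6+o(1))$.

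\smallskip\noindent\textbf{(b) $\implies$ (c) $\implies$ (d).} Under (b), each polynomial-size predictor has a distinguisher with constant advantage for all large $n$, so it is not a dream predictor. A predictor with the property described in (d) would be a dream predictor.

\smallskip\noindent\textbf{(d) $\implies$ (a).} Suppose one-way functions do not exist. Write the sampler of a nature as $R\mapsto(g_n(R),g'_n(R))$, and take $I_n$ from Theorem~\ref{thm:il}. Then $\ot_i=g'_n(I_n(i))$ satisfies $(i,\ot_i)\approx_{1/n}(i,o^*_i)$ for infinitely many $n$.
\end{proof}

\subsection{Relationships to Prior Simulators}

Theorem~\ref{thm:main} is sharp, in that every constant error is attainable along a subsequence. This is the circuit version of the result of \cite{HNOSS20}, and we include the argument for comparison.

\begin{proposition}
For every binary nature and every $\varepsilon>0$, there is a polynomial-size predictor and an infinite set $I$ such that every polynomial-size distinguisher has advantage at most $\varepsilon$ for all large $n\in I$.
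\end{proposition}

\begin{proof}
View the outcome as a sign $\sigma$, and fix a power of two $\eta\le\min(\varepsilon,1)$. Let $e_k(n)$ be the minimum of $\E[(\sigma-h)^2]$ over circuits $h$ of size $n^k$ whose values are multiples of $\eta$ in $[-1,1]$. By diagonalization, there is an infinite set $I$ along which each $e_k(n)$ has a limit $e_k$. Choose $k$ with $e_k<\inf_j e_j+\eta^2$, and use the minimizers of size $n^k$. A distinguisher with advantage above $\varepsilon$ for infinitely many $n\in I$ would allow an $\eta$-update by \eqref{eq:corr}. This would give $e_j\le e_k-\eta^2$ for some $j$, a contradiction.
\end{proof}

The exponent of this predictor depends on the nature. To fool only those distinguishers whose size is the $d$th power of the predictor's size bound, the iteration of \cite{DT25} needs size at most $n^{d^{O(1/\varepsilon^2)}}$. We obtain a matching lower bound for natures that are cheap to sample.

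\begin{corollary}
\label{cor:super}
Suppose one-way functions exist. Fix $d\ge2$ and $0<\varepsilon\le1/10$, and let $K$ be the largest odd integer at most $1/(72\varepsilon^2)$. There is a binary nature, samplable in size $O(n)$, such that for all large $n$ and all $n\le s\le n^{d^{K/2}}$, every predictor of size $s$ is distinguished with advantage more than $\varepsilon$ by a circuit of size $s^d$.
\end{corollary}

\begin{proof}
For $k=1,\dots,K$, apply Theorem~\ref{thm:encoding} with $m=\lfloor n^{1/(4c)}\rfloor$, $S_k=n^{d^{k/2}}$, and $\gamma=\varepsilon$. Draw independent uniform bits $b_1,\dots,b_K$. The individual is $(\Enc_1(b_1),\dots,\Enc_K(b_K))$, and the outcome is the majority of the bits.

Given $s$, take the least $k\ge1$ with $S_k\ge s$. Then $S_k\le s^{\sqrt d}$, so the distinguisher that compares the outcome with $\Dec_k$ has size $O(s^{\sqrt d}n^{1/4})\le s^d$. By \eqref{eq:maj}, it accepts real outcomes with probability at least $1/2+3\varepsilon-o(1)$. The other encodings are independent of $b_k$ and can be hardwired, so $\ot_i=b_k$ with probability less than $1/2+\varepsilon$. The advantage is therefore at least $2\varepsilon-o(1)$.
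\end{proof}

\section{Moderate Hardness via Calibration}
\label{sec:moderate}

The proof of Theorem~\ref{thm:encoding} rests on the following idea. Reveal $f(x)$, and then reveal random parities of $x$ one at a time. Circuits of a given size cannot find $x$ at the start and can find it at the end. So at some step, one more parity raises their best success probability by $\Omega(1/m)$. A somewhat larger circuit obtains this gain one step early, by trying both values of the parity. We then share a bit among many independent instances, with a recovery threshold between the two success probabilities. Calibration shows that, to a smaller circuit, too many of the shares look erased.

The ingredients have a long history. Gradual release comes from fair exchange \cite{EGL85}, and revealing hash bits of a preimage comes from \cite{IL89,HILL99}. Pairing a downward reduction with a step that resets the circuit size is the strategy of \cite{IW01}. Our amplification step follows Holenstein's uniform hardcore lemma and its use for key agreement \cite{Hol05}. We prove it with a calibrated predictor, following the approach to hardcore lemmas in \cite{DLLT23,CDV24,CGKR25}.

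Throughout this section, $m$ is sufficiently large and
\[\alpha=\frac1{100m},\qquad N=m^4,\qquad\text{so that}\qquad e^{-2\alpha^2N}+2^{1-\alpha N}\le2^{-m-1}.\]

\subsection{Gradual Release}

\begin{definition}
Draw $x\in\F_2^m$ and $H\in\F_2^{2m\times m}$ uniformly, and let $H_j$ consist of the first $j$ rows of $H$. For $0\le j\le2m$, the \emph{stage-$j$ instance} with \emph{secret} $x$ is $y=(f(x),H,H_jx)$. A \emph{solution} of a triple $(v,H,w)$ is a string $x'$ with $f(x')=v$ and $H_jx'=w$. A solution of an instance is \emph{false} if it differs from the secret. A \emph{solver} is a possibly randomized procedure that always outputs a solution or $\bot$.
\end{definition}

At stage $0$, finding the secret inverts $f$. At stage $2m$, Gaussian elimination finds the secret whenever $H$ has rank $m$, which has probability at least $1-2^{-m}$. Since $f$ need not be injective, we must also control false solutions.

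\begin{lemma}
\label{lem:false}
Let $F$ be a stage-$j$ solver. Suppose that, for an independent uniform $w\in\F_2^j$, it solves $(f(x),H,w)$ with probability at most $\iota\in(0,1]$. Then on a stage-$j$ instance it outputs a false solution with probability at most $3\iota^{1/3}$.
\end{lemma}

\begin{proof}
Put $\tau=\iota^{1/3}$. Condition on $f(x)=v$, and let $\mu=|f^{-1}(v)|/2^j$. If $\mu<\tau$, then by a union bound a false solution exists with probability at most $\tau$.

Suppose $\mu\ge\tau$, and let $M(H,w)$ be the number of solutions of $(v,H,w)$. The pair $(H,H_jx)$ has density $M/\mu$ with respect to a uniform pair $(H,w)$. Under the uniform law, a given string satisfies $H_jx'=w$ with probability $2^{-j}$, and two distinct strings both do so with probability $2^{-2j}$. Hence $\E[M^2]\le\mu+\mu^2$. Let $\iota_v$ be the success probability of $F$ under the uniform law. By Cauchy--Schwarz, $F$ solves the real instance with probability at most
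\[\sqrt{\iota_v(1+1/\mu)}\le\sqrt{2\iota_v/\tau}.\]
Averaging over $v$ and using Jensen's inequality gives the bound $\tau+\sqrt{2\iota/\tau}\le3\tau$.
\end{proof}

Solving $(f(x),H,w)$ for uniform $H$ and $w$ is a way of inverting $f$. So efficient solvers output false solutions with negligible probability.

\subsection{A Threshold Encoding}

\begin{definition}
A \emph{stage-$j$ share} is a pair $(z,\beta)$ with $z=(y,r)$ and $\beta=\langle x,r\rangle$, where $y$ is a stage-$j$ instance with secret $x$ and $r\in\F_2^m$ is uniform. For $0\le t\le N$ and $b\in\F_2$, draw $N$ independent shares $(z_u,\beta_u)$ and a uniform matrix $B\in\F_2^{(t+1)\times N}$, and set
\[\Enc_{j,t}(b)=\Big(z_1,\dots,z_N,\ B,\ B(\beta_1,\dots,\beta_N)^\top+(0,\dots,0,b)^\top\Big).\]
The \emph{threshold} of this encoding is $\theta=1-t/N$.
\end{definition}

The next two lemmas say that recovering $b$ is essentially equivalent to solving a $\theta$ fraction of stage-$j$ instances.

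\begin{lemma}
\label{lem:decode}
Let $F$ be a stage-$j$ solver that outputs a false solution with probability at most $\nu$. There is a decoder for $\Enc_{j,t}$, with outputs in $\{0,1,\bot\}$, that uses $N$ calls to $F$ and $\poly(m)$ further steps and satisfies the following.
\begin{itemize}
\item[(a)] It outputs the wrong bit with probability at most $N\nu$.
\item[(b)] If $F$ outputs a solution with probability at least $\theta+2\alpha$, then it outputs the correct bit with probability at least $1-N\nu-2^{-m}$.
\end{itemize}
\end{lemma}

\begin{proof}
Run $F$ independently on the $N$ instances, and let $U$ be the set of indices where it outputs $\bot$. For $u\notin U$, compute $\beta_u$ from the solution. If the first $t$ rows of $B$ then determine the remaining $\beta_u$ uniquely, solve for them and read $b$ from the last row. Otherwise output $\bot$. A wrong answer requires a false solution, which proves (a).

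In part (b), we have $\E|U|\le t-2\alpha N$. By Hoeffding's inequality, $|U|\le t-\alpha N$ except with probability $e^{-2\alpha^2N}$. The matrix $B$ is independent of $U$, so the relevant $t\times|U|$ submatrix then has full column rank except with probability $2^{|U|-t}\le2^{-\alpha N}$.
\end{proof}

\begin{lemma}
\label{lem:reconstruct}
There is a randomized algorithm $R$ that takes parameters $j$, $t$, and $\gamma\in[2^{-m},1/2]$, has access to $f$ and to a procedure $P$, and runs in $\poly(m/\gamma)$ steps and calls. If $P$ guesses a uniform bit $b$ from $\Enc_{j,t}(b)$ with probability at least $1/2+\gamma$, then on a stage-$j$ instance $R$ outputs a list that contains the secret with probability at least $\theta-8\alpha$.\footnote{If $P$ is randomized, then $R$ may rerun it with the same coins.}
\end{lemma}

\begin{proof}
For a share $(z,\beta)$, write $\sigma=(-1)^\beta$. The algorithm can sample shares by itself, and it uses them to train a predictor $h(z)$ for $\sigma$. Let $\eta$ be the largest power of two that is at most $\gamma/(4N)$.

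\smallskip\noindent\textbf{Finding a test.} We claim that if $\E|h|\le\theta-2\alpha$, then we can sample a test whose expected correlation is at least $4\eta$.

Consider the encoding in which all $N$ signs are replaced by modeled signs. A modeled sign can be generated by taking $\sgn h(z)$ with probability $|h(z)|$ and a fresh uniform sign otherwise. Let $U$ be the set of indices with fresh signs. Each index lies in $U$ independently with probability at least $t/N+2\alpha$, so $|U|\ge t+\alpha N$ except with probability $e^{-2\alpha^2N}$. In that case the columns of $B$ in $U$ have rank $t+1$, except with probability $2^{1-\alpha N}$. When they do, the last component of the encoding is uniform given $b$, $B$, $U$, and the $z_u$. Thus $P$ guesses $b$ from the modeled encoding with probability at most $1/2+\gamma/2$.

Now choose $u\in\{1,\dots,N\}$ uniformly. Sample and fix $b$, $B$, the coins of $P$, real shares in positions before $u$, and shares with modeled signs in positions after $u$. Let $A(z,\sigma')$ indicate that $P$ guesses $b$ when position $u$ holds $z$ and the sign $\sigma'$. The hybrids telescope, so on average over these choices,
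\[\E[A(z,\sigma)]-\E[A(z,\tilde\sigma)]\ge\frac{\gamma}{2N}.\]
By \eqref{eq:corr}, the test $\varphi_A$ has expected correlation at least $\gamma/N\ge4\eta$, as claimed. Correlations are at most $2$, so a sampled test has correlation at least $2\eta$ with probability at least $\eta$. Once sampled, the test is evaluated with two calls to $P$ and no calls to $h$.

\smallskip\noindent\textbf{Training.} Start from $h=0$ and repeat the following steps, at most $\eta^{-2}+1$ times.
\begin{enumerate}
\item Estimate $\E[\sigma\sgn h]$ to within $\alpha$. Stop if the estimate is at least $\theta-4\alpha$.
\item Sample $m^2/\eta$ tests as above, and add the calibration test $-\sgn h$. Estimate all their correlations to within $\eta/2$, and update $h$ with step size $\eta$ using the test with the largest estimate.
\end{enumerate}
Suppose the estimates are accurate and step 1 does not stop, so that $\E[\sigma\sgn h]<\theta-3\alpha$. If $\E|h|>\theta-2\alpha$, then the calibration test has correlation
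\[\E|h|-\E[\sigma\sgn h]>\alpha\ge2\eta.\]
Otherwise some sampled test has correlation at least $2\eta$, except with probability $e^{-m^2}$. In both cases step 2 performs an $\eta$-update.

Since $1/\eta\le2^{O(m)}$, Hoeffding's inequality and a union bound show that $\poly(m/\gamma)$ samples make the total failure probability at most $\alpha$. Barring failure, Lemma~\ref{lem:update} forces the loop to stop in step 1, and then $\E[\sigma\sgn h]\ge\theta-5\alpha$. We evaluate $h$ by replaying its updates in order, which takes $O(\eta^{-2})$ calls to $P$.

\smallskip\noindent\textbf{Listing the secret.} Let $a(x,y)=\E_r[(-1)^{\langle x,r\rangle}\sgn h(y,r)]$. This quantity is at most $1$ and has mean at least $\theta-5\alpha$. Hence $a(x,y)\ge\alpha$ with probability at least $\theta-6\alpha$. On input $y$, apply Theorem~\ref{thm:gl} to $r\mapsto\sgn h(y,r)$. Subtracting the failure probabilities of this step and of training leaves $\theta-8\alpha$.
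\end{proof}

\subsection{Choosing the Threshold}

Suppose that $p_0,\dots,p_{2m}\in[0,1]$ satisfy $p_0\le1/4$ and $p_{2m}\ge3/4$. Then some $j<2m$ has $p_{j+1}-p_j\ge1/(4m)=25\alpha$. Since $1/N\le\alpha$, we can choose $t$ so that
\begin{equation}
\label{eq:gap}
p_j+10\alpha\ \le\ \theta\ \le\ p_{j+1}-2\alpha.
\end{equation}

A \emph{finder} is a procedure that maps an instance to a list of strings. From a stage-$(j+1)$ finder we obtain a stage-$j$ solver, which we call its \emph{descent}. The descent runs the finder with both possible values of the next parity and outputs the first listed string that solves the stage-$j$ instance, or $\bot$ if there is none. If the finder lists the secret with probability $p$, then its descent outputs a solution with probability at least $p$.

\begin{proof}[Proof of Theorem~\ref{thm:encoding}]
Let $S'=S(m/\gamma)^{c'}$. Call a finder \emph{small} if it is a circuit of size at most $S'$ that lists at most $S'$ strings. Choose the constant $c'$ so that Gaussian elimination is small, and so that the algorithm of Lemma~\ref{lem:reconstruct} is small whenever $P$ has size $S$. Each circuit constructed below has size $S'\cdot\poly(m)$. Choose $c$ so that these sizes are at most $S(m/\gamma)^c$, and so that every $\Enc_{j,t}$ has size at most $m^c$. The hypothesis $S(m/\gamma)^c\le T(m)\le2^m$ then ensures that $\gamma\ge2^{-m}$.

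Let $p_j$ be the largest probability with which a small finder lists the secret of a stage-$j$ instance. Checking the list of a stage-$0$ finder inverts $f$, so $p_0\le1/T(m)\le1/4$. Gaussian elimination gives $p_{2m}\ge3/4$. Take $j$ and $t$ satisfying \eqref{eq:gap}, and set $\Enc=\Enc_{j,t}$. These two integers have $O(\log m)$ bits.

If a circuit of size $S$ guessed $b$ with probability at least $1/2+\gamma$, then Lemma~\ref{lem:reconstruct} would give a small stage-$j$ finder with success probability at least $\theta-8\alpha>p_j$. This contradicts the definition of $p_j$ and proves (a).

For (b), let $F$ be the descent of the best small stage-$(j+1)$ finder. It outputs a solution with probability at least $p_{j+1}\ge\theta+2\alpha$. Its size is at most $T(m)$, so by Lemma~\ref{lem:false} it outputs a false solution with probability at most $3T(m)^{-1/3}$. The decoder of Lemma~\ref{lem:decode} therefore fails with probability at most $3NT(m)^{-1/3}+2^{-m}\le T(m)^{-1/4}$. Fixing its best coins gives $\Dec$.
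\end{proof}

The theorem also applies above polynomial size. Given any superpolynomial function $T'$, take $S=1/\gamma=\lfloor\min(T,T')^{1/(c+2)}\rfloor$. The resulting encoding hides its bit from all polynomial-size circuits with negligible advantage, yet can be decoded in size $T'$.

\subsection{Uniform Algorithms}
\label{sec:uniform}

A uniform sampler does not know the right pair $(j,t)$. It can, however, choose the pair at random or cycle through all pairs as $n$ grows. Each option addresses one of the caveats in \cite{HNOSS20}.

\begin{theorem}
\label{thm:uniform}
Suppose some polynomial-time function is one-way against probabilistic polynomial-time (PPT) algorithms, and let $\xi>0$. There is a PPT-samplable binary nature such that every PPT predictor has a PPT distinguisher whose advantage is
\begin{itemize}
\item[(a)] at least $n^{-\xi}$ for all large $n$, and
\item[(b)] at least $1/5$ for infinitely many $n$.
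\end{itemize}
\end{theorem}

\begin{proof}
Fix an integer $d\ge7$ with $5/d<\xi$, and put $m=\lfloor n^{1/d}\rfloor$. Call the set of $n$ with a given value of $m$ a \emph{block}. Enumerate the $L=2m(N+1)$ pairs $(j,t)$ with $j<2m$. Each block contains at least $L$ consecutive integers. With probability $1/2$, nature takes pair number $n\bmod L$. Otherwise it draws a random pair, giving each one probability at least $1/(2L)$. It then draws a uniform bit $o^*_i$ and sets $i=(j,t,\Enc_{j,t}(o^*_i))$.

Fix a PPT predictor $P$. For $j<2m$, define a stage-$j$ finder as follows. For every $t$ and every $n$ in the block, run Lemma~\ref{lem:reconstruct} with $\gamma=1/100$ and the procedure $P(1^n,(j,t,\cdot))$, and output the union of the lists. At stage $2m$, use Gaussian elimination. These finders run in time $\poly(m)$. Let $p_j$ be their success probabilities. Then $p_0$ is negligible and $p_{2m}\ge3/4$, so each large block has a \emph{good} pair $(j,t)$ satisfying \eqref{eq:gap}.

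Given $(i,o)$, the distinguisher applies the decoder of Lemma~\ref{lem:decode}, using the descent of the stage-$(j+1)$ finder. It accepts if the result equals $o$. An inverter for $f$ can try all these descents, so by Lemma~\ref{lem:false} the decoder outputs the wrong bit with negligible probability, uniformly over the pairs.

Condition on any pair. A modeled outcome is accepted only if the decoder outputs a bit, and in that case the real outcome is accepted unless the bit is wrong. So the real acceptance probability is at least the modeled one, up to a negligible term. Now condition on the good pair. The real acceptance probability is $1-o(1)$ by Lemma~\ref{lem:decode}(b). For every $n$ in the block, $P$ guesses $o^*_i$ with probability less than $0.51$, since otherwise $p_j\ge\theta-8\alpha$. The two acceptance probabilities thus differ by at least $0.48$.

The good pair always has probability at least $1/(4L)=\Omega(n^{-5/d})$, which gives (a). For some $n$ in each block it has probability at least $1/2$, which gives (b).
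\end{proof}

The results of \cite{HNOSS20} are stated for simulating the outputs of a two-party protocol from its transcript. Theorem~\ref{thm:uniform} applies to the protocol in which one party samples $(i,o^*_i)$, sends $i$, and outputs $o^*_i$. They also prove a dichotomy: a protocol either yields infinitely-often key agreement or has a special kind of simulator with any constant error. They ask whether this extends to small error. By part (a), an extension to error $n^{-\Omega(1)}$ would base infinitely-often key agreement on one-way functions alone.

\section{Optimal Leakage Simulation}
\label{sec:leakage}

We now fix a family $\cA$ of distinguishers and count the calls to $\cA$ needed to sample an indistinguishable outcome. Nature is arbitrary in this section.

\subsection{Simulation via a Tournament}

\begin{theorem}
\label{thm:tournament}
For every nature with $\ell$ outcomes, every family $\cA$, and every $0<\varepsilon<1$, there is a predictor with $\Delta_A(\pt)\le\varepsilon$ for all $A\in\cA$ that is sampled by a circuit with $O(\ell/\varepsilon^2)$ gates from $\cA$ and $O(\ell\log(2/\varepsilon)/\varepsilon^2)$ other gates.
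\end{theorem}

The simulator holds a knockout tournament among the outcomes, and each match is decided by a binary predictor. Later rounds have fewer matches, so they can afford higher accuracy. This way of spending accuracy is familiar from noisy maximum finding \cite{FRPU94} and best-arm identification \cite{EMM02}. Here there is no best outcome to find, and the analysis instead follows the subtree that contains the real outcome.

\begin{proof}
Place the outcomes at the leaves of a binary tree of height $\lambda=\lceil\log_2\ell\rceil$ according to their binary expansions, and delete the empty subtrees. Label the children of each node by $+1$ and $-1$, letting an only child play both roles. On input $i$, each node $u$ computes a \emph{winner} $w_u\in\cO$. A leaf is its own winner. A node at height $g$ applies a function $h_g$ to $i$ and the winners of its children. It draws a sign with this mean and adopts the winner of the corresponding child. The modeled outcome is the winner of the root.

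We choose $h_1,h_2,\dots$ in order. Let $u_g$ be the ancestor of $o^*_i$ at height $g$. Once $h_1,\dots,h_{g-1}$ are fixed, let $z$ consist of $i$ and the winners of the children of $u_g$. Let $\sigma$ be the label of the child $u_{g-1}$, or $+1$ if it is an only child. For $A\in\cA$, let $A'(z,\sigma')$ be the value of $A$ on $i$ and the winner of child $\sigma'$.

Let $\eta_g$ be the largest power of two that is at most $\varepsilon/g^2$. Starting from $0$, perform $\eta_g$-updates with the tests $\pm\varphi_{A'}$ for as long as possible, and call the result $h_g$. By \eqref{eq:corr}, every $A\in\cA$ satisfies
\[\big|\E[A(i,w_{u_{g-1}})]-\E[A(i,w_{u_g})]\big|\le\frac{\varepsilon}{2g^2}.\]
Since $w_{u_0}=o^*_i$ and $w_{u_\lambda}=\ot_i$, summing over $g$ gives $\Delta_A(\pt)\le\varepsilon\pi^2/12<\varepsilon$.

Each winner is computed only once. There are at most $2\ell/2^g$ nodes at height $g$, and by Lemma~\ref{lem:update} each makes at most $2\eta_g^{-2}\le8g^4/\varepsilon^2$ calls to $\cA$. The total is at most
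\[\frac{16\ell}{\varepsilon^2}\sum_{g\ge1}\frac{g^4}{2^g}=O(\ell/\varepsilon^2).\]
A node also needs $O(\eta_g^{-2}\log(2/\eta_g))$ gates to replay the updates and draw its sign, and $O(g)$ gates to select the last $g$ bits of its winner. Summing in the same way gives the bound on the other gates.
\end{proof}

\subsection{A Lower Bound for Unrestricted Queries}

A \emph{black-box simulator} is a randomized algorithm of unbounded running time that receives an individual $i$ and an advice string, and that adaptively queries values $A_t(i',o)$ of an indexed family of distinguishers. The advice may depend arbitrarily on the nature and the family. For instance, it may describe an oracle circuit. The lower bound of \cite{CCL18} requires $i'=i$ in every query, whereas we allow any $i'$.

\begin{theorem}
\label{thm:queries}
Let $\ell\ge2$, $0<\varepsilon\le1/80$, and $|\cX|\ge(a+2)\ell/\varepsilon^2$. Consider a black-box simulator that takes $a$ bits of advice and makes at most $q\le\ell/(80000\,\varepsilon^2)$ queries. There is a nature and a family $\cA$ such that, for every advice string, some $A\in\cA$ has advantage more than $\varepsilon$.
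\end{theorem}

As in \cite{CCL18}, the distinguishers are noisy indicators of a random outcome. We handle a single individual with the bandit lower bound of \cite{ACFS02}, and we handle advice with the multi-instance method, as in \cite{CGLQ20}.

\begin{proof}
Put $\tau=20\varepsilon\le1/4$. Let $i$ be uniform, and let $o^*_i=g(i)$ for a uniformly random function $g:\cX\to\cO$. For $t=1,\dots,M$, draw all the bits $A_t(i,o)$ independently, with mean $1/2+\tau$ if $o=g(i)$ and mean $1/2$ otherwise. The \emph{record} of $i$ consists of $g(i)$ and all the bits $A_t(i,o)$. Different records are independent.

For a suitable $M=O(\log(\ell|\cX|)/\varepsilon^2)$, with probability at least $3/4$ every average $\frac1M\sum_tA_t(i,o)$ is within $\varepsilon$ of its mean given $g$. In that case, a predictor with all advantages at most $\varepsilon$ satisfies $\tau\Pr[\ot_i\ne g(i)]\le3\varepsilon$, so it outputs $g(i)$ with probability at least $0.85$. It suffices to show that, with probability at least $3/4$, no advice string achieves this.

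Fix the advice, an individual $i$, and all records except that of $i$. Consider a null experiment in which the bits $A_t(i,o)$ are all unbiased, and let $q_o$ be the expected number of distinct queries of the form $A_t(i,o)$ in this experiment. By the chain rule, the relative entropy of the simulator's view in the null experiment with respect to its view when $g(i)=o$ is $-\frac12\ln(1-4\tau^2)\,q_o\le4\tau^2q_o$. By Pinsker's and Jensen's inequalities, the simulator outputs $g(i)$ with probability at most
\begin{equation}
\label{eq:single}
\frac1\ell+\frac1\ell\sum_{o}\sqrt{2\tau^2q_o}\ \le\ \frac12+\sqrt{\frac{2\tau^2q}{\ell}}\ \le\ 0.6.
\end{equation}

Keep the advice fixed, and let $Z$ be the simulator's success probability as a function of all the records. Put $k=4(a+2)$. Then $\E[Z^k]$ is the probability that $k$ runs, with independent individuals and coins, all succeed. Perform the runs in order. After each one, reveal the record of its input and every record that it queried. The unrevealed records remain independent with their original distribution. At most $k(q+1)\le0.08|\cX|$ records are ever revealed. So by \eqref{eq:single}, each run succeeds with conditional probability at most $0.68$. Markov's inequality now gives
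\[\Pr[Z\ge0.85]\le(0.68/0.85)^k=0.8^k\le2^{-a-2}.\]
A union bound over the $2^a$ advice strings completes the proof.
\end{proof}

\section{The Circuit Size of Multicalibration}
\label{sec:circuits}

The factor $\ell$ in Theorem~\ref{thm:queries} is the cost of searching through outcomes, which the distinguishers take as inputs. A subpopulation $c\in\{0,1\}^\cX$ does not read the outcome, and the algorithm of \cite{DLLT23} uses only $O(\log(\ell)/\varepsilon^2)$ subpopulations. Our last theorem shows that this overhead is optimal even for predictors that are arbitrary circuits. Let $\cC_s$ be the collection of Boolean functions computed by circuits of size $s$.

\begin{theorem}
\label{thm:circuits}
Let $\ell\ge2$ and $0<\varepsilon\le1/10$, and let $s$ be sufficiently large in terms of $\ell$ and $\varepsilon$. The following hold with absolute implied constants.
\begin{itemize}
\item[(a)] Every nature with $\ell$ outcomes has a $(\cC_s,\varepsilon)$-multicalibrated predictor of size $O(s\log(\ell)/\varepsilon^2)$.
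\item[(b)] For some nature with $\ell$ outcomes, every $(\cC_s,\varepsilon)$-multiaccurate predictor has size $\Omega(s\log(\ell)/\varepsilon^2)$.
\end{itemize}
\end{theorem}

Part (a) is implicit in \cite{DLLT23}. Part (b) uses majorities of random functions, as did Blanc, Hayderi, Koch, and Tan \cite{BHKT24} in showing that the size loss in the Boolean hardcore lemma is necessary.

\begin{proof}
(a) Maintain a list of subpopulations, and let $Z$ be the vector of their values on $i$. While some $c\in\cC_s$ has conditional mutual information $I(c_i;o^*_i\mid Z)>\varepsilon^2$, measured in nats, add it to the list. Since $I(Z;o^*_i)\le\ln\ell$, this happens at most $\ln(\ell)/\varepsilon^2$ times. Let $\pt_i$ be a dyadic approximation, within statistical distance $\varepsilon/4$, to the law of $o^*_i$ given $Z$. By Pinsker's inequality, $(c_i,\ot_i,Z)$ and $(c_i,o^*_i,Z)$ are within distance $\varepsilon/\sqrt2+\varepsilon/4<\varepsilon$. Since $\pt_i$ is a function of $Z$, the predictor is multicalibrated. Apart from computing $Z$, its size depends only on $\ell$ and $\varepsilon$.

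(b) Let $\lambda=\lfloor\log_2\ell\rfloor$, and let $K$ be the largest odd integer at most $1/(18\varepsilon^2)$. Let $k$ be the largest integer with $2^{k+1}/k\le s$, so that $2^k=\Theta(s\log s)$. An individual consists of independent uniform pairs $(\sigma_{at},u_{at})\in\{\pm1\}\times\{0,1\}^k$, for $a\le\lambda$ and $t\le K$. Choose independent uniformly random functions $g_{at}:\{0,1\}^k\to\{\pm1\}$, and put $b_{at}=\sigma_{at}\,g_{at}(u_{at})$. Every function of $k$ bits has circuits of size $(1+o(1))2^k/k$ \cite{Lup58}, so each $b_{at}$, viewed as a bit, lies in $\cC_s$. The real outcome is the integer below $2^\lambda$ whose $a$th bit, viewed as a sign, is $\mathrm{Maj}(b_{a1},\dots,b_{aK})$.

Fix a predictor, and let $h_a(i)\in[-1,1]$ be the conditional mean of the $a$th bit of $\ot_i$, again viewed as a sign. If the predictor is multiaccurate, then \eqref{eq:maj} gives $\E[h_ab_{at}]\ge3\varepsilon-2\varepsilon$ for all $a$ and $t$. Hence
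\[W:=\sum_{a,t}\E[h_ab_{at}]\ge\lambda K\varepsilon.\]
The functions $e_{atu}=2^{k/2}\sigma_{at}\mathbf 1[u_{at}=u]$ are orthonormal, and
\[W=2^{-k/2}\sum_{a,t,u}g_{at}(u)\,\E[h_ae_{atu}].\]
By Bessel's inequality, the squares of the coefficients of the signs $g_{at}(u)$ sum to at most $\lambda2^{-k}$. So by Hoeffding's inequality, the fixed predictor is multiaccurate with probability at most
\[\exp\big(-\lambda K^2\varepsilon^22^{k-1}\big)=\exp\big(-\Omega(\lambda s\log(s)/\varepsilon^2)\big).\]
For $s'=c_0\lambda s/\varepsilon^2$ and large $s$, there are $\exp(O(s'\log s))$ predictors of size $s'$. If the absolute constant $c_0>0$ is small enough, a union bound gives a choice of the functions $g_{at}$ for which none of them is multiaccurate.
\end{proof}

\begin{thebibliography}{BGJ$^+$16}

\bibitem[ACFS02]{ACFS02} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 2002.

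\bibitem[BGI08]{BGI08} E.~Biham, Y.~Goren, and Y.~Ishai. Basing weak public-key cryptography on strong one-way functions. In \emph{TCC}, 2008.

\bibitem[BGJ$^+$16]{BGJPVW16} N.~Bitansky, S.~Goldwasser, A.~Jain, O.~Paneth, V.~Vaikuntanathan, and B.~Waters. Time-lock puzzles from randomized encodings. In \emph{ITCS}, 2016.

\bibitem[BHKT24]{BHKT24} G.~Blanc, A.~Hayderi, C.~Koch, and L.-Y.~Tan. The sample complexity of smooth boosting and the tightness of the hardcore theorem. In \emph{FOCS}, 2024.

\bibitem[BRSV18]{BRSV18} M.~Ball, A.~Rosen, M.~Sabin, and P.~Vasudevan. Proofs of work from worst-case assumptions. In \emph{CRYPTO}, 2018.

\bibitem[CCL18]{CCL18} Y.-H.~Chen, K.-M.~Chung, and J.-J.~Liao. On the complexity of simulating auxiliary input. In \emph{EUROCRYPT}, 2018.

\bibitem[CDV24]{CDV24} S.~Casacuberta, C.~Dwork, and S.~Vadhan. Complexity-theoretic implications of multicalibration. In \emph{STOC}, 2024.

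\bibitem[CGKR25]{CGKR25} S.~Casacuberta, P.~Gopalan, V.~Kanade, and O.~Reingold. How global calibration strengthens multiaccuracy. In \emph{FOCS}, 2025.

\bibitem[CGLQ20]{CGLQ20} K.-M.~Chung, S.~Guo, Q.~Liu, and L.~Qian. Tight quantum time-space tradeoffs for function inversion. In \emph{FOCS}, 2020.

\bibitem[DKR$^+$21]{DKRRY21} C.~Dwork, M.~Kim, O.~Reingold, G.~Rothblum, and G.~Yona. Outcome indistinguishability. In \emph{STOC}, 2021.

\bibitem[DLLT23]{DLLT23} C.~Dwork, D.~Lee, H.~Lin, and P.~Tankala. From pseudorandomness to multi-group fairness and back. In \emph{COLT}, 2023. arXiv:2301.08837.

\bibitem[DN92]{DN92} C.~Dwork and M.~Naor. Pricing via processing or combatting junk mail. In \emph{CRYPTO}, 1992.

\bibitem[DT25]{DT25} C.~Dwork and P.~Tankala. Supersimulators. arXiv preprint, 2025.

\bibitem[EGL85]{EGL85} S.~Even, O.~Goldreich, and A.~Lempel. A randomized protocol for signing contracts. \emph{Commun. ACM}, 1985.

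\bibitem[EMM02]{EMM02} E.~Even-Dar, S.~Mannor, and Y.~Mansour. PAC bounds for multi-armed bandit and Markov decision processes. In \emph{COLT}, 2002.

\bibitem[FRPU94]{FRPU94} U.~Feige, P.~Raghavan, D.~Peleg, and E.~Upfal. Computing with noisy information. \emph{SIAM J. Comput.}, 1994.

\bibitem[GL89]{GL89} O.~Goldreich and L.~Levin. A hard-core predicate for all one-way functions. In \emph{STOC}, 1989.

\bibitem[HILL99]{HILL99} J.~H{\aa}stad, R.~Impagliazzo, L.~Levin, and M.~Luby. A pseudorandom generator from any one-way function. \emph{SIAM J. Comput.}, 1999.

\bibitem[HKRR18]{HKRR18} \'U.~H\'ebert-Johnson, M.~Kim, O.~Reingold, and G.~Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. In \emph{ICML}, 2018.

\bibitem[HNO$^+$20]{HNOSS20} I.~Haitner, K.~Nissim, E.~Omri, R.~Shaltiel, and J.~Silbak. Computational two-party correlation: A dichotomy for key-agreement protocols. \emph{SIAM J. Comput.}, 2020. arXiv:2105.00765.

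\bibitem[Hol05]{Hol05} T.~Holenstein. Key agreement from weak bit agreement. In \emph{STOC}, 2005.

\bibitem[HPR19]{HPR19} J.~Halpern, R.~Pass, and D.~Reichman. On the existence of Nash equilibrium in games with resource-bounded players. In \emph{SAGT}, 2019.

\bibitem[IL89]{IL89} R.~Impagliazzo and M.~Luby. One-way functions are essential for complexity based cryptography. In \emph{FOCS}, 1989.

\bibitem[IW01]{IW01} R.~Impagliazzo and A.~Wigderson. Randomness vs time: Derandomization under a uniform assumption. \emph{J. Comput. Syst. Sci.}, 2001.

\bibitem[JP14]{JP14} D.~Jetchev and K.~Pietrzak. How to fake auxiliary input. In \emph{TCC}, 2014.

\bibitem[Lup58]{Lup58} O.~Lupanov. A method of circuit synthesis. \emph{Izvestiya VUZ, Radiofizika}, 1958.

\bibitem[TTV09]{TTV09} L.~Trevisan, M.~Tulsiani, and S.~Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. In \emph{CCC}, 2009.

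\bibitem[VZ13]{VZ13} S.~Vadhan and C.~J.~Zheng. A uniform min-max theorem with applications in cryptography. In \emph{CRYPTO}, 2013.

\end{thebibliography}

\end{document}
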